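# Model Selection from Incomplete and Inaccurate Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract**—Unlabeled data and class-priors have been proposed as remedies for instance-dependent label noise. This paper asks how much they are worth when the noise is one-sided and the learner knows neither the right model nor a bound on the noise. We determine, up to universal constants, all error guarantees attainable over nested VC classes in the worst case, for any number of noisy labels, any number of unlabeled instances and any accuracy of the class-prior. If the model or the noise bound is known, neither resource helps. If both are unknown, there is a price of adaptation, governed by Young's inequality, which can raise the error from nearly $n^{-1/2}$ to a constant. The two resources remove this price together, in regimes where each is useless alone. We also show that for separable classes a universally consistent learner exists with the class-prior and does not exist without it.

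**Index Terms**—weakly supervised learning, instance-dependent label noise, model selection, class-prior.

## 1 Introduction

Labels collected in practice are often both scarce and unreliable. In bug detection, a reported file is certainly faulty, a file that passed inspection may still be faulty, and most files are never inspected. Zhang, Zhao, Jiang and Zhou [1] describe this by a *hardness* $h_P(x)$, the probability that a positive instance $x$ is recorded as negative. They use unlabeled data against such one-sided noise, and add class-priors when the noise is two-sided. Their guarantees concern a fixed model and a fixed bound on the hardness.

In practice the model is selected from data and the hardness is unknown, which creates a dilemma. Suppose that a few files of a large module have been reported. The whole module may be faulty in a way that is hard to detect, or the reports may be accurate and follow a complicated pattern. Can a learner do well under both explanations, and do unlabeled data and class-priors help it to?

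Let the target lie at an unknown level $k$ of a hierarchy whose $k$-th class has VC dimension at most $k$. Let $1/(1-h_P)\le\sigma$ for an unknown $\sigma\ge2$. The learner has $n$ noisy labels, $m$ unlabeled instances, and the class-prior up to an error $\beta\in[0,1]$, where $\beta=1$ means no information. Put

$$\rho=\min\Big\{1,\ \beta+\frac1{\sqrt{n+m}}\Big\},\qquad \psi(u)=\begin{cases}u\ln(e/u),&0<u\le1,\\ 1,&u>1.\end{cases}$$

We prove that, up to universal constants and in the worst case over hierarchies, one learner can guarantee error $\varepsilon(k,\sigma)$ for all $(k,\sigma)$ **if and only if**, for all $(k,\sigma)$,

$$\varepsilon(k,\sigma)\ge\psi(\sigma k/n), \tag{A}$$

$$\varepsilon(k,2)+\varepsilon(1,\sigma)\ge\min\{\rho,\ \sigma k/n\}. \tag{B}$$

Condition (A) is the rate of an oracle that knows $k$ and $\sigma$. Condition (B) expresses the dilemma: the complexity of one problem is multiplied by the hardness of *another*. Unlabeled data and the class-prior enter only through the cap $\rho$.

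For example, suppose that we want error $\epsilon$ on every problem with $\sigma k\le s$, where $\ln(1/\epsilon)\le s\le\epsilon^{-1/2}$. The number of labels needed is as follows.

| | No unlabeled data | At least $\epsilon^{-2}$ unlabeled instances |
|---|---|---|
| Class-prior unknown | $\Theta(s^2/\epsilon)$ | $\Theta(s^2/\epsilon)$ |
| Class-prior known | $\Theta(s^2/\epsilon)$ | $\Theta(s\ln(1/\epsilon)/\epsilon)$ |

The paper makes three contributions.

1. We give a learner that attains every guarantee allowed by (A) and (B). It works on every hierarchy and tolerates misspecification.
2. We prove that (A) and (B) are necessary, with no logarithmic gap. For linear classifiers of growing dimension, the trade-off persists up to a factor $k^{o(1)}$.
3. We show that knowledge of the class-prior decides whether universal consistency is possible.

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 treat learning without and with class-priors. Section 6 proves the lower bounds, and Section 7 concludes.

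## 2 Related Work

One-sided instance-dependent noise is closely related to positive-unlabeled learning with selection bias. Liu et al. [2] proposed to output the smallest hypothesis containing the observed positives. Mansouri and Ben-David [3] showed that, for a fixed realizable class and bounded selection bias, this rule uses an optimal number of positives up to a logarithm, without the class-prior. Coudray et al. [4] obtained nearly minimax rates using knowledge of the propensity $1-h_P$. Thus (A) is essentially known, and its logarithm is familiar from bounded noise [5]. These results concern a single class. The new part of our characterization is condition (B), together with the fact that there is no further obstruction.

When the hardness is constant, the class-prior can be estimated consistently under an irreducibility condition [6]. Under selection bias, Kato et al. [7] use a known class-prior to set a threshold, assuming that the bias preserves the order of the posterior probabilities. We make no such assumption, and use the class-prior to choose the model.

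Hanneke et al. [8] showed that oracle rates can be unattainable in model selection for transfer learning, where the transfer exponent varies with the class. In our setting the hardness does not depend on the class, and we determine all attainable guarantees. Frontiers of this type are known in contextual bandits [9]. Penalized volume minimization appears in [10], where the mass to be covered is prescribed.

Several techniques are borrowed. Lemma 3(b) adapts the majority-of-three argument of Aden-Ali et al. [11]. The comparison of two estimators in Section 5.3 is in the spirit of Lepski [12]. Topological arguments about consistency go back to Le Cam and Schwartz [13]. The moment matching in Section 6.3 follows lower bounds for support size estimation [14], [15].

## 3 Preliminary

### 3.1 Incomplete and One-sided Inaccurate Supervision

**Notations and Settings.** A *problem* is a distribution of $(x,y,\widehat y)\in\mathcal X\times\{\pm1\}^2$ in which the observed label $\widehat y=+1$ implies the true label $y=+1$. Following [1], let

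$$h_P(x)=\Pr[\widehat y=-1\mid x,y=+1],\qquad \sigma_+(x)=1/(1-h_P(x)).$$

Let $\mu$ be the marginal of $x$, and put

$$P(A)=\Pr[x\in A,\ y=+1],\qquad \widetilde P(A)=\Pr[x\in A,\ \widehat y=+1].$$

The class-prior is $\pi=P(\mathcal X)$, and $\tau(\sigma)=P(\{\sigma_+>\sigma\})$ is the mass of the very hard positives.

We identify a classifier with the set $g$ on which it predicts $+1$. Its false positives have mass $\mu(g)-P(g)$ and its false negatives have mass $P(g^c)$. Its true risk is therefore

$$R(g)=\mu(g)-\pi+2P(g^c). \tag{1}$$

A subscript $V$ denotes the empirical version on a sample $V$, for which (1) also holds. The quantities $R_V,\pi_V,P_V$ involve hidden labels and appear only in proofs.

A *hierarchy* is a sequence of nonempty classes $\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$ with $\mathrm{VC}(\mathcal G_k)\le k$. A learner knows the hierarchy and $\beta$. It receives $n\ge4$ i.i.d. pairs $(x,\widehat y)$, an independent sample of $m\ge0$ points from $\mu$, and a number $\bar\pi$ with $|\bar\pi-\pi|\le\beta$. It may be randomized and may output any classifier.

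We adopt the usual measurability conventions. The letters $C,C_1,\dots$ denote universal constants, all at least one, and $a\lesssim b$ means $a\le Cb$.

**Definition 1** (Problem families)**.** For $k\ge1$ and $\sigma\ge2$, the family $\mathcal A(k,\sigma)$ consists of the problems with $\tau(\sigma)=0$ for which some $g^*\in\mathcal G_k$ has $R(g^*)\le k/n$. The realizable subfamily $\mathcal R(k,\sigma)$ requires $R(g^*)=0$.

**Definition 2** (Attainable profile)**.** A *profile* is a nonnegative function $\varepsilon(k,\sigma)$ that is nondecreasing in each argument. It is *attainable on $\mathcal A$* if a single learner satisfies

$$\Pr[R(\widehat g)\le\varepsilon(k,\sigma)]\ge3/4$$

for all $(k,\sigma)$, all problems in $\mathcal A(k,\sigma)$ and all valid $\bar\pi$. Attainability on $\mathcal R$ is defined likewise.

**Remark 1.** We prove upper bounds on $\mathcal A$ and lower bounds on $\mathcal R$, so all of them hold for both. The families $\mathcal A$ cover misspecification: if $\tau(\sigma)=0$ and $g\in\mathcal G_j$, then the problem lies in $\mathcal A(k,\sigma)$ for some $k\le j+nR(g)$.

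### 3.2 Deviation Inequalities

If $X$ is binomial with mean $a$, Chernoff's bounds show that each of

$$X\le2a+2t,\qquad a\le2X+2t \tag{2}$$

holds with probability at least $1-e^{-t}$.

We also use the relative VC inequalities [16, Theorem 5.1], combined with Sauer's lemma. Let $\mathcal F$ have VC dimension at most $k$, let $V$ be an i.i.d. sample of size $M$ from $Q$, and let $t\ge1$. With probability at least $1-e^{-t}$, every $F\in\mathcal F$ satisfies

$$Q(F)\le2Q_V(F)+C\,\frac{k\ln(e+M/k)+t}{M}, \tag{3}$$

as well as the same inequality with $Q$ and $Q_V$ exchanged.

**Lemma 1.** *Take $M$ i.i.d. examples, each consisting of a point $x$ and a binary mark. Let $Q(F)=\Pr[x\in F,\text{ marked}]$ and $q=Q(\mathcal X)$, and let $\#F$ count the marked examples in $F$. If $\mathrm{VC}(\mathcal F)\le k$ and $t\ge1$, then with probability at least $1-e^{-t}$, every $F\in\mathcal F$ satisfies*

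$$MQ(F)\lesssim\#F+k\ln(e+Mq/k)+t .$$

*Proof.* The claim is trivial if $Mq\le16t$. Otherwise, by (2), the number of marked examples lies in $[3Mq/8,\,3Mq]$ with probability at least $1-2e^{-2t}$. Given this number, the marked points are i.i.d. from $Q/q$. Apply (3) to them with $t+2$ in place of $t$, and note that $2e^{-2t}+e^{-t-2}\le e^{-t}$. □

## 4 Model Selection from One-sided Inaccurate Supervision

This section uses only the noisy labels. We first bound the true risk by the volume of a classifier, then build one candidate for each level, and finally select among the candidates.

Split the labeled data into four blocks $S_1,\dots,S_4$ of size $N=\lfloor n/4\rfloor\ge n/8$. Since $\ln(e+v)/v$ is decreasing,

$$\frac{\sigma k}{M}\ln\Big(e+\frac M{\sigma k}\Big)\lesssim\psi(\sigma k/n)\qquad\text{whenever } M\ge N,\ \ 1\le\sigma k\le n. \tag{4}$$

When $\sigma k>n$ we have $\psi(\sigma k/n)=1$ and the risk bounds below are trivial. Their proofs therefore assume $\sigma k\le n$.

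### 4.1 Bounding the True Risk by Volume

**Definition 3** (Admissible classifier)**.** A classifier is *$k$-admissible* on a block if it belongs to $\mathcal G_k$ and leaves out at most $22k$ observed positives of that block.

**Lemma 2.** *Fix a problem, $k\ge1$ and $\sigma\ge2$. Let $S$ be a block, and let $V$ be an i.i.d. sample of size at least $N$, possibly overlapping $S$. With probability at least $1-3e^{-10k}$, every $g$ that is $k$-admissible on $S$ satisfies*

$$R(g)\le2\big(\mu_V(g)-\pi_V\big)+C\big(\psi(\sigma k/n)+\tau(\sigma)\big).$$

*Proof.* Mark each example of $S$ having $\widehat y=+1$ and $\sigma_+(x)\le\sigma$, independently with probability $\sigma_+(x)/\sigma$. A true positive with $\sigma_+(x)\le\sigma$ is then marked with probability exactly $1/\sigma$. In the notation of Lemma 1, this gives $q\le1/\sigma$ and $P(A)\le\sigma Q(A)+\tau(\sigma)$.

Apply Lemma 1 to the complements of the members of $\mathcal G_k$, with $t=10k$. By (4), every admissible $g$ satisfies

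$$P(g^c)\lesssim\psi(\sigma k/n)+\tau(\sigma).$$

Next apply (3) on $V$, with $t=10k$, to the error events and to the false-negative events of $\mathcal G_k$. Both classes have VC dimension at most $k$, so

$$R(g)\le2R_V(g)+C\psi(k/n),\qquad P_V(g^c)\le2P(g^c)+C\psi(k/n).$$

The empirical version of (1) completes the proof. □

### 4.2 Constructing the Candidates

Let $g_j(S)$ minimize $\mu_S$ among the classifiers that are $j$-admissible on $S$, with $g_j(S)=\mathcal X$ if there is none. The $j$-th *candidate* is

$$u_j=g_j(S_1)\cup g_j(S_2).$$

Taking a union removes a logarithm from the mass of missed positives. This is needed because (B) contains no logarithm.

**Lemma 3.**

*(a) For a problem in $\mathcal A(k,\sigma)$, we have $R(u_k)\lesssim\psi(\sigma k/n)$ with probability at least $1-8e^{-10k}$.*

*(b) For every problem and every $j$, we have $\mathbb E\,\widetilde P(u_j^c)\le C_1j/N$.*

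*Proof.* (a) Let $S$ be $S_1$ or $S_2$. By (2), $g^*$ makes at most $22k$ errors on the true labels of $S$, with probability at least $1-e^{-10k}$. An observed positive outside $g^*$ is such an error, so $g^*$ is admissible. Hence

$$\mu_S(g_k(S))-\pi_S\le\mu_S(g^*)-\pi_S\le R_S(g^*)\le22k/N .$$

Now use Lemma 2 with $V=S$, and the inequality $R(u_k)\le R(g_k(S_1))+R(g_k(S_2))$.

(b) We follow [11]. Let $p(x)=\Pr[x\notin g_j(S_1)]$. By independence, $\mathbb E\,\widetilde P(u_j^c)=\int p^2\,d\widetilde P$. For $i\ge1$, put

$$A_i=\{2^{-i}<p\le2^{1-i}\},\qquad v_i=N\widetilde P(A_i)/j .$$

Apply Lemma 1, marking the observed positives in $A_i$, and integrate over $t$. This yields

$$2^{-i}jv_i\le N\,\mathbb E\,\widetilde P\big(A_i\setminus g_j(S_1)\big)\lesssim j\ln(e+v_i).$$

Since $\ln(e+v)\lesssim\max\{1,v^{1/3}\}$, it follows that $v_i\lesssim2^{3i/2}$. Therefore

$$\int p^2\,d\widetilde P\le\frac jN\sum_{i\ge1}4^{1-i}v_i\lesssim\frac jN. \qquad\square$$

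### 4.3 The Penalized Approach

Fix a penalty $B:\{1,\dots,n\}\to[0,\infty]$, and define its conjugate

$$B^*(\sigma)=\max_{j\le n}\{\sigma j/n-B(j)\}.$$

Call $j\le n$ *retained* if $B(j)<\infty$ and $u_j$ leaves out at most $100C_1j$ observed positives of $S_3$. Among the retained indices, let $\widehat j$ minimize

$$2\mu_{S_3}(u_j)+C_2B(j),$$

where $C_2$ is the constant in (5) below. Output $\widehat g_{\rm pen}=u_{\widehat j}$, or $\mathcal X$ if no index is retained.

**Theorem 1** (Risk without class-priors)**.** *Let $k\le n$ and $B(k)<\infty$. For every problem in $\mathcal A(k,\sigma)$, with probability at least $0.98$,*

$$R(\widehat g_{\rm pen})\lesssim\psi(\sigma k/n)+B(k)+B^*(\sigma).$$

*Proof.* Condition on $S_1,S_2$ and use (2) with $t=10j$. Except with probability $4\sum_je^{-10j}<0.001$, every $j$ satisfies

$$\widetilde P(u_j^c)\le2\widetilde P_{S_3}(u_j^c)+\tfrac{20j}N,\qquad P_{S_3}(u_j^c)\le2P(u_j^c)+\tfrac{20j}N,$$

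$$R(u_j)\le2R_{S_3}(u_j)+\tfrac{20j}N,\qquad R_{S_3}(u_j)\le2R(u_j)+\tfrac{20j}N .$$

For retained $j$, the first two inequalities and $P\le\sigma\widetilde P$ give $P_{S_3}(u_j^c)\lesssim\sigma j/n$. The third inequality and (1) then give

$$R(u_j)\le2\big(\mu_{S_3}(u_j)-\pi_{S_3}\big)+C_2\,\sigma j/n. \tag{5}$$

By Lemma 3(b) and Markov's inequality, $k$ is retained with probability at least $0.99$. In that case, (5) and the choice of $\widehat j$ imply

$$R(u_{\widehat j})\le2\big(\mu_{S_3}(u_k)-\pi_{S_3}\big)+C_2\big(B(k)+\sigma\widehat j/n-B(\widehat j)\big).$$

The second term is at most $C_2(B(k)+B^*(\sigma))$. The first is at most $2R_{S_3}(u_k)$, which is $\lesssim\psi(\sigma k/n)$ by the fourth inequality and Lemma 3(a). □

**Remark 2.** Young's inequality says that $B(k)+B^*(\sigma)\ge\sigma k/n$, and its slack is the price of adaptation. For conjugate exponents $p,p'$, the penalty $B(j)=j^p/n$ gives error $\lesssim\psi(\sigma k/n)+(k^p+\sigma^{p'})/n$. A better dependence on complexity thus costs a worse dependence on hardness.

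## 5 Model Selection from Incomplete and Inaccurate Supervision with Class-Priors

The class-prior tells the learner how large the positive region should be, and the unlabeled data let it measure a classifier against that size. We first analyze this idea on its own, and then combine it with the penalized approach.

### 5.1 Stopping at the Class-Prior

Let $V$ consist of the instances of $S_1$ and all unlabeled data, so that $|V|\ge(n+m)/8$. Find the smallest $j$ for which some classifier $g$ is $j$-admissible on $S_1$ and satisfies

$$\mu_V(g)\le\bar\pi+6\rho+j/n. \tag{6}$$

Output such a classifier as $\widehat g_{\rm cp}$. The search stops by $j=n$ at the latest.

**Theorem 2** (Risk with class-priors)**.** *Suppose that some $g^*\in\mathcal G_k$ has $R(g^*)\le k/n$, and let $\sigma\ge2$. Then*

$$R(\widehat g_{\rm cp})\le C_3\big(\psi(\sigma k/n)+\tau(\sigma)+\rho\big)$$

*with probability at least $1-3e^{-10k}-2e^{-6(n+m)\rho^2}-e^{-10k}$, which exceeds $0.99$.*

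*Proof.* As in Lemma 3(a), $g^*$ is $k$-admissible except with probability $e^{-10k}$. By Hoeffding's inequality, each of

$$\mu_V(g^*)\le\mu(g^*)+5\rho,\qquad \pi_V\ge\pi-5\rho$$

fails with probability at most $e^{-6(n+m)\rho^2}\le e^{-6}$.

By (1), $\mu(g^*)\le\pi+k/n\le\bar\pi+\rho+k/n$. Hence $g^*$ satisfies (6) with $j=k$, and the search stops at some $j\le k$. Since the classes are nested, $\widehat g_{\rm cp}$ is $k$-admissible. It also satisfies $\mu_V(\widehat g_{\rm cp})-\pi_V\le12\rho+k/n$. Lemma 2 gives the claim. □

### 5.2 Learning under Unbounded Hardness

Call a problem on $\mathbb R^d$ *separable* if $y$ is a Borel function of $x$ and $h_P(x)<1$ for every positive $x$. Such a problem is identifiable, because its positive region is $\{x:\Pr[\widehat y=+1\mid x]>0\}$. Nevertheless, learning all such problems requires side information.

**Theorem 3** (Universal consistency)**.**

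*(a) Given $\pi$, there is a learner with $\mathbb ER(\widehat g_n)\to0$ on every separable problem.*

*(b) Let $\mu$ be uniform on $[0,1]$, and consider a learner that knows $\mu$ but not $\pi$. Suppose that $\mathbb ER(\widehat g_n)\to0$ whenever all instances are positive and $\sup h_P<1$. Then for every $\alpha>0$ there is a noise-free separable problem on which $\limsup_n\mathbb ER(\widehat g_n)\ge1-\alpha$.*

*Proof.* (a) Enumerate the finite unions of rational boxes, and let $\mathcal G_k$ contain the first $k$ of them. Run $\widehat g_{\rm cp}$ with $\bar\pi=\pi$ and $\beta=n^{-1/4}$.

Fix $\alpha>0$ and $\sigma\ge2$. The enumerated sets approximate every Borel set in $\mu$-measure, so Theorem 2 applies with $k=\lceil\alpha n\rceil$ for all large $n$. Its failure probability tends to zero, and hence

$$\limsup_n\mathbb ER(\widehat g_n)\lesssim\psi(2\sigma\alpha)+\tau(\sigma).$$

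Let $\alpha\to0$ and then $\sigma\to\infty$.

(b) Give $\mathcal T=\{\eta\in L^2[0,1]:0\le\eta\le1\}$ the weak topology, in which it is compact and metrizable. Let $F_n(\eta)=\mathbb E\mu(\widehat g_n)$ when $\Pr[\widehat y=+1\mid x]=\eta(x)$. This is a finite sum of integrals of fixed bounded functions against tensor products of $\eta$ and $1-\eta$. Tensor products of bounded weakly convergent sequences converge weakly, so $F_n$ is continuous.

It follows that

$$G=\{\eta:\limsup_nF_n(\eta)=1\}=\bigcap_{j\ge1}\bigcup_{n\ge j}\{F_n>1-1/j\}$$

is a $G_\delta$ set. By assumption it contains every $\eta$ bounded away from zero, so it is dense.

The indicator functions form the set $\bigcap_j\{\int\eta-\int\eta^2<1/j\}$. This is also a $G_\delta$ set, because $\int\eta^2$ is weakly lower semicontinuous. It is dense, because an indicator can match the averages of any $\eta$ on an arbitrarily fine partition into intervals.

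By Baire's theorem, the nonempty open set $\{\int\eta<\alpha\}$ contains an indicator $\mathbf 1_c\in G$. On the noise-free problem with positive region $c$, we have $\mathbb ER(\widehat g_n)\ge F_n(\mathbf 1_c)-\alpha$. □

### 5.3 The Combined Approach

Given a profile $\varepsilon$, use the penalty

$$B(j)=\begin{cases}\varepsilon(j,2),&\text{if }\varepsilon(j,2)<\rho/2,\\ \infty,&\text{otherwise.}\end{cases}$$

Compute $\widehat g_{\rm pen}$ and $\widehat g_{\rm cp}$, and let $\Delta$ be their symmetric difference. Output $\widehat g=\widehat g_{\rm pen}$ if $\mu_{S_4}(\Delta)\le4C_3\rho$, and $\widehat g=\widehat g_{\rm cp}$ otherwise.

**Theorem 4** (Sufficiency)**.** *For every hierarchy and all $n,m,\beta$, if a profile $\varepsilon$ satisfies* (A) *and* (B)*, then $C\varepsilon$ is attainable on $\mathcal A$.*

*Proof.* Fix a problem in $\mathcal A(k,\sigma)$ and write $\psi=\psi(\sigma k/n)$. We work on the event that Theorem 2 holds, that Theorem 1 holds if $B(k)<\infty$, and that

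$$\mu(\Delta)\le2\mu_{S_4}(\Delta)+20/N,\qquad\mu_{S_4}(\Delta)\le2\mu(\Delta)+20/N .$$

Since $S_4$ is independent of $\Delta$, this event has probability at least $0.96$.

We have $R(\widehat g_{\rm pen})\le R(\widehat g_{\rm cp})+\mu(\Delta)$. So, whichever classifier is returned,

$$R(\widehat g)\lesssim\psi+\rho. \tag{7}$$

Together with (A), this settles the case $\varepsilon(k,\sigma)\ge\rho/2$.

Now let $\varepsilon(k,\sigma)<\rho/2$. By monotonicity, $B(k)\le\varepsilon(k,\sigma)$. For every $j$ with $B(j)<\infty$, the sum $\varepsilon(j,2)+\varepsilon(1,\sigma)$ is less than $\rho$, so by (B) it is at least $\sigma j/n$. Thus $B^*(\sigma)\le\varepsilon(1,\sigma)$, and Theorem 1 gives $R(\widehat g_{\rm pen})\lesssim\varepsilon(k,\sigma)$.

It remains to consider the case in which $\widehat g_{\rm cp}$ is returned. Since $\mu(\Delta)\le R(\widehat g_{\rm pen})+R(\widehat g_{\rm cp})$, we then have

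$$4C_3\rho<2R(\widehat g_{\rm pen})+2C_3(\psi+\rho)+20/N.$$

Hence $\rho\lesssim\varepsilon(k,\sigma)$, and (7) finishes the proof. □

## 6 Lower Bounds

### 6.1 Two Explanations of the Same Data

Take a finite set $Z$ and two further points $x_+,x_-$. Let $\mu_w$ spread mass $w$ uniformly on $Z$ and put mass $(1-w)/2$ on each of $x_+$ and $x_-$. In every problem with this marginal below, $x_+$ is positive, $x_-$ is negative, and both are observed without noise.

**Lemma 4.** *Let $w\le\rho/400$. Let $\mathcal D_1\in\mathcal R(k_1,\sigma)$ and $\mathcal D_2\in\mathcal R(k,2)$ be random problems with marginal $\mu_w$. Suppose that:*

- *all of $Z$ is positive in $\mathcal D_1$, and at most half of $Z$ is positive in $\mathcal D_2$;*
- *the two laws of the labeled sample, averaged over the problems, are within total variation $1/4$.*

*Then every profile attainable on $\mathcal R$ satisfies $\varepsilon(k,2)+\varepsilon(k_1,\sigma)\ge w/2$.*

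*Proof.* Announce $\bar\pi=(1+w)/2$, the class-prior of $\mathcal D_1$. If $\beta\ge w$, this value is valid for $\mathcal D_2$ as well.

If $\beta<w$, then $399w\le(n+m)^{-1/2}$. Modify $\mathcal D_2$ by moving mass at most $w$ from $x_-$ to $x_+$, so that its class-prior becomes $\bar\pi$. It remains in $\mathcal R(k,2)$. For one observation, labeled or not, the modification has $\chi^2$-divergence at most $4w^2/(1-w)\le8w^2$. By Pinsker's inequality, it changes the law of all the data by at most $2w\sqrt{n+m}<0.01$ in total variation.

In both cases, the learner's two input distributions are at distance less than $1/2$. Let $f$ be the fraction of $Z$ contained in its output. The risk is at least $w(1-f)$ under $\mathcal D_1$, and at least $w(f-1/2)$ under $\mathcal D_2$. If the conclusion failed, the events

$$\{w(1-f)\le\varepsilon(k_1,\sigma)\}\quad\text{and}\quad\{w(f-1/2)\le\varepsilon(k,2)\}$$

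would be disjoint. Each has probability at least $3/4$ under its own problem, which would force a distance of at least $1/2$. □

### 6.2 A Matching Lower Bound

**Theorem 5** (Necessity)**.** *There is a hierarchy such that, for all $n,m,\beta$, if a profile $\varepsilon$ is attainable on $\mathcal R$, then $C\varepsilon$ satisfies* (A) *and* (B)*.*

*Proof.* **The hierarchy.** The domain is a disjoint union of finite components. Each concept is attached to one component and contains every point outside it. There are two kinds of components.

- For all $k\ge1$ and $L\ge2$, there is a grid with $k$ rows and $L$ columns. Its concepts omit exactly one point from each row, and have level $k$.
- For all $d\ge1$ and $q\in\{2,4,8,\dots\}$, there is a component $\{x_+,x_-\}\cup Z$ with $Z=\mathbb F_q^d\times\mathbb F_q$. The concept $\{x_+\}\cup Z$ has level 1. For $v\in\mathbb F_q^d$, let $H_v=\{(a,\langle v,a\rangle):a\in\mathbb F_q^d\}$. The concept $\{x_+\}\cup H_v$ has level $d+2$.

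Let $\mathcal G_k$ contain the concepts of level at most $k$. A shattered set lies in one component, since some concept omits all of it. In a grid, it has at most one point per row.

The sets $H_v$ shatter at most $d$ points, because among $d+1$ consistent linear equations in $v$, one follows from the others. The two remaining traces on such a component, namely $\{x_+\}\cup Z$ and the whole component, raise the VC dimension by at most two. On their own they shatter only one point. Hence $\mathrm{VC}(\mathcal G_k)\le k$.

**Condition (A).** Let $u=\sigma k/n$ and $L=\lceil64/\psi(u)\rceil$. Then $uL\ln L\ge32$. This is clear for $u>1$. For $u\le1$ and $\ell=\ln(e/u)$, it follows from $\ln L\ge\ln64+\ell-1-\ln\ell\ge\ell/2$.

Take the uniform marginal on the $k\times L$ grid, a uniformly random concept of that grid as the target, and constant hardness $1-1/\sigma$. Neither the marginal nor the class-prior depends on the target.

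Compare the labeled data with the law in which every point is observed positive with probability $1/\sigma$. The Kullback–Leibler divergence to this law bounds the mutual information $I$ between the target and the data:

$$I\le\frac nL\ln\frac1{1-1/\sigma}\le\frac{2n}{\sigma L}.$$

A classifier with risk at most $1/(4L)$ is exactly right on at least $3k/4$ rows. For a fixed classifier this has probability at most $2^kL^{-3k/4}\le L^{-k/2}$. Fano's inequality, that is, data processing applied to this event, gives

$$\Pr\Big[R(\widehat g)\le\frac1{4L}\Big]\le\frac{I+\ln2}{(k/2)\ln L}\le\frac4{uL\ln L}+\frac13<\frac34 .$$

Therefore $\varepsilon(k,\sigma)\ge1/(4L)\ge\psi(u)/260$.

**Condition (B).** For $k<16$, this follows from (A) at $(1,\sigma)$. Otherwise, take the component with $d=k-2$ and $\sigma/2<q\le\sigma$, and set $w=\min\{\rho,\sigma k/n\}/400$.

In $\mathcal D_1$, all of $Z$ is positive with hardness $1-1/q$. In $\mathcal D_2$ there is no noise, and the positive part of $Z$ is $H_v$ for a uniformly random $v$.

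A labeled example has one of four types: $x_+$, $x_-$, an observed positive in $Z$, or an observed negative in $Z$. The sequence of types has the same law in both problems and is independent of $v$. Condition on it, and let $J$ and $J'$ count the last two types.

Under $\mathcal D_1$, the corresponding points are i.i.d. uniform on $Z$. Given $v$, the likelihood ratio of $\mathcal D_2$ to $\mathcal D_1$ is the following product over the examples in $Z$:

$$\Lambda_v=\prod_{\widehat y_i=+1}q\,\mathbf 1[x_i\in H_v]\prod_{\widehat y_i=-1}\frac q{q-1}\,\mathbf 1[x_i\notin H_v].$$

For $v\ne v'$, membership in $H_v$ and membership in $H_{v'}$ are independent events of probability $1/q$. So $\mathbb E\Lambda_v\Lambda_{v'}=1$ under $\mathcal D_1$. Moreover,

$$\mathbb E\Lambda_v^2=q^J\Big(\frac q{q-1}\Big)^{J'}\le q^W,\qquad\text{where } W=J+\frac{2J'}{q-1}.$$

The conditional $\chi^2$-divergence of the mixture is thus at most $q^{W-d}$.

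Since $\mathbb EW=3nw/q\le0.03d$, Markov's inequality gives $\Pr[W>d/2]\le0.06$. The total variation is therefore at most $0.06+\frac12q^{-d/4}<1/4$. Lemma 4 with $k_1=1$ gives (B). □

Theorems 4 and 5 together give the characterization stated in the introduction.

**Corollary 1** (Value of the two resources)**.** *Let $s\ge2$. In the worst case over hierarchies, the smallest error that a learner can guarantee with probability $3/4$ on $\bigcup_{\sigma k\le s}\mathcal R(k,\sigma)$ is*

$$\Theta\big(\psi(s/n)+\min\{\rho,\ s^2/n\}\big).$$

*Proof.* For the upper bound, take the profile equal to $\psi(s/n)+\min\{\rho,s^2/n\}$ when $\sigma k\le s$, and equal to 2 otherwise. It satisfies (A). It satisfies (B) because $2k\le s$ and $\sigma\le s$ imply $\sigma k\le s^2$.

For the lower bound, extend the guarantee by the value 1 where $\sigma k>s$. Apply Theorem 5, using (A) at $(1,s)$ and (B) at $(\lfloor s/2\rfloor,s)$. □

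Solving for $n$ gives the table in the introduction, for $\epsilon$ below a universal constant.

**Remark 3.** Suppose that a bound $k\le k_0$ is known. The profile equal to $\psi(\sigma k_0/n)$ for $k\le k_0$, and to 1 beyond, satisfies (A) and (B) for every $\rho$. The same holds for $\psi(\sigma_0k/n)$ when a bound $\sigma\le\sigma_0$ is known. In these cases the two resources improve only constants.

If neither bound nor the class-prior is known, take $k=\sigma=\lceil\sqrt n\,\rceil$. Each of $\mathcal R(k,2)$ and $\mathcal R(1,\sigma)$ can be learned with error $O(\ln n/\sqrt n)$. Yet by (B), every learner has constant error on one of them, however many unlabeled instances it sees.

### 6.3 Linear Classifiers and Other Standard Models

The trade-off is not peculiar to finite fields. Say that a hierarchy *isolates $d$ points at level $k$* if there are arbitrarily large finite configurations $\{x_+,x_-\}\cup Z$ on which:

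- $\mathcal G_2$ has the trace $\{x_+\}\cup Z$;
- $\mathcal G_k$ has every trace $\{x_+\}\cup T$ with $T\subseteq Z$ and $|T|\le d$.

This holds with $d=\lfloor k/2\rfloor-2$ for unions of at most $\lfloor k/2\rfloor$ intervals. It also holds for the sets $\{p\ge0\}$, where $p$ is a real polynomial of degree less than $k$: place $x_-$ leftmost and take $p(x)=-\prod_{a\in T\cup\{x_+\}}(x-a)^2$. Through the map $x\mapsto(x,x^2,\dots)$, it holds for linear classifiers on the first $k-1$ features.

**Theorem 6.** *Suppose that a hierarchy isolates $d\ge2$ points at level $k$. Let $r=\lceil\sqrt{\ln d}\,\rceil$ and $\sigma\ge32\cdot11^r$. Then every profile attainable on $\mathcal R$ satisfies*

$$\varepsilon(k,2)+\varepsilon(2,\sigma)\ge\frac1{800}\min\Big\{\rho,\ 30^{-r}\,\frac{\sigma d}n\Big\}.$$

*Proof.* We choose the hardness at random, so that the two explanations agree on every point sampled at most $r$ times.

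**Matching moments.** Let $\theta=1/\sigma$, $b_0=0$, and $b_i=\frac12+\frac i{2r}$ for $1\le i\le r$. Lagrange interpolation gives $p(\theta)=\sum_{i=0}^r\ell_i\,p(b_i)$ for all polynomials $p$ of degree at most $r$, where

$$\ell_i=\prod_{j\ne i}\frac{\theta-b_j}{b_i-b_j}.$$

Here $\ell_0\ge0$, and

$$\sum_{i\ge1}|\ell_i|\le2\theta\sum_{i=1}^r\frac{(2r)^{r-1}}{(i-1)!\,(r-i)!}=\frac{\theta\,(4r)^r}{2\,r!}\le\frac{11^r}{2\sigma}=:a .$$

Write $\ell_i^+$ and $\ell_i^-$ for the positive and negative parts of $\ell_i$. The measures

$$\delta_\theta+\sum_{i\ge1}\ell_i^-\delta_{b_i}\qquad\text{and}\qquad \ell_0\delta_0+\sum_{i\ge1}\ell_i^+\delta_{b_i}$$

have the same moments of orders $0,\dots,r$, and their common mass is at least one. Normalize them to probability measures $\nu_1$ and $\nu_2$. Then $\nu_1$ is supported on $[1/\sigma,1]$ and $\nu_2$ on $\{0\}\cup[1/2,1]$. Both $\nu_2((0,1])$ and the common mean are at most $a$.

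**The two problems.** Take

$$|Z|=L=\Big\lfloor\frac{\sigma d}{16\cdot11^r}\Big\rfloor,\qquad w=\frac1{400}\min\Big\{\rho,\ 30^{-r}\frac{\sigma d}n\Big\}.$$

Then $L\ge2d$, $La\le d/32$, and $\lambda:=nw/L\le(11/30)^r\le e^{-r}$.

In problem $\mathcal D_i$, draw $\eta_z\sim\nu_i$ independently for $z\in Z$. Make $z$ positive with hardness $1-\eta_z$ if $\eta_z>0$, and negative otherwise. Then $\mathcal D_1\in\mathcal R(2,\sigma)$.

**Indistinguishability.** Condition on the labeled instances, and let $N_z$ count those equal to $z$. Labels at different points are independent. If $N_z\le r$, the labels at $z$ have the same law in both problems, because this law depends only on the first $r$ moments.

In any case, the labels at $z$ are all negative with probability at least $1-aN_z$ in each problem. Their two laws are therefore within distance $aN_z$. Also,

$$\mathbb E\big[N_z\mathbf 1[N_z>r]\big]\le\mathbb E\big[N_z(N_z-1)\cdots(N_z-r)\big]\le\lambda^{r+1}\le1/d .$$

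The total variation between the labeled samples is thus at most $La/d\le1/32$.

Finally, condition $\mathcal D_2$ on having at most $d$ positive points in $Z$. By Markov's inequality, this changes its law by at most $1/32$. Now $\mathcal D_2\in\mathcal R(k,2)$ and at most half of $Z$ is positive, so Lemma 4 applies. □

## 7 Conclusion

We have characterized model selection under one-sided instance-dependent noise by two inequalities. In the worst case, unlabeled data and class-priors do not make a fixed model easier to learn. Their value lies in separating simple concepts with hard positives from complex concepts with easy ones. That value is measured by the single quantity $\beta+(n+m)^{-1/2}$.

The results are statistical, and we make no claim of computational efficiency. The characterization is proved at constant confidence and is tight for a worst-case hierarchy. For linear classifiers, a factor $e^{O(\sqrt{\ln k})}$ in the trade-off remains open, as does the corresponding characterization for two-sided noise.
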